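# Almost sure behaviour of the variance estimator under diffusion: an exact condition on the smoothing kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion $dX_t=\sigma(t)\,dW_t+b(X_t)\,dt$, with $\sigma$ continuous and positive and $b$ Lipschitz, is smoothed at width $\varepsilon$ by a compactly supported kernel $\varphi\in L^2$. We ask when the variance estimators studied by Doukhan and León (2004) converge almost surely in $L^p$, $p<\infty$, as $\varepsilon\to0$. For the class of estimators built from continuous functions of at most quadratic growth, this holds if and only if
$$\int_1^\infty \sup_{|\eta|\ge\xi}|\widehat\varphi(\eta)|^2\,\frac{d\xi}{\xi}<\infty .$$
The integral can diverge for a differentiable symmetric density. When it does, almost surely every bounded volatility $\tau\ge\sigma$ is obtained as a limit along some sequence of widths. For the quadratic estimator with a Lipschitz window, the same condition decides whether the central limit theorem for the $L^p$ deviation survives small data-dependent changes of the width.

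**Mathematics Subject Classification.** 60F15, 60F05, 60G15, 60J60, 62M05.

**Keywords and phrases.** Variance estimator, smoothing kernel, strong consistency, $L^p$ deviation, exceptional widths.

## 1. Introduction and main results

A measuring device often returns local averages of a process instead of its values. Wschebor [19] found that such averages of a single Brownian path obey a strong law: the occupation measure of their normalized derivative tends to the Gaussian law. Berzin, León and Ortega [5] used this derivative to estimate the variance of a diffusion, and Doukhan and León [8] proved central limit theorems for the $L^p$ deviation of the estimator. Here we ask what the device must satisfy for this estimator to converge along a single path.

Let $W$ be a Brownian motion and let
$$dX_t=\sigma(t)\,dW_t+b(X_t)\,dt,\qquad t\in[-1,2],\quad X_{-1}=0,$$
where $\sigma>0$ is deterministic and continuous and $b$ is Lipschitz. Let $\varphi\in L^2$ be real, nonzero and supported in $[-\frac12,\frac12]$. For $0<\varepsilon\le1$ the observation is
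$$X^\varepsilon_t=\frac1\varepsilon\int\varphi\Big(\frac{t-v}{\varepsilon}\Big)X_v\,dv,\qquad t\in I=[-\tfrac12,\tfrac32].$$
Call the width $\varepsilon$ *regular* if $X^\varepsilon$ is absolutely continuous on $I$ with square integrable derivative. Each fixed width is a.s. regular, so a.s. Lebesgue almost every width is regular. At regular widths set $Z_\varepsilon=\sqrt\varepsilon\,\dot X^\varepsilon/\|\varphi\|_2$.

Let $K$ be a continuous even density supported in $[-\frac12,\frac12]$, let $K_h=h^{-1}K(\cdot/h)$ for $0<h\le 1$, and let $Z\sim\mathcal N(0,1)$. The estimator of [5, 8] is
$$\widehat\alpha_{\varepsilon,h}(t)=\int K_h(t-v)\,G(Z_\varepsilon(v))\,dv,\qquad t\in[0,1].$$
Its target is $\alpha=\alpha_\sigma$, where $\alpha_\tau(t)=\mathbb E\,G(\tau(t)Z)$. For example:

- $G(x)=x^2$ estimates $\sigma^2$;
- $G(x)=\sqrt{\pi/2}\,|x|$ estimates $\sigma$.

Let $\mathcal G_r$ be the class of continuous functions $G$ with $G(x)=O(1+|x|^r)$. We write $\widehat\alpha_\varepsilon$ when $h=h(\varepsilon)$ is a fixed Borel function with $h\to0$ and $h/\varepsilon\to\infty$ as $\varepsilon\to0$. Norms of estimators are taken on $[0,1]$, and $1\le p<\infty$.

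Convergence in probability requires nothing more of $\varphi$, since without drift $\operatorname{Var}\widehat\alpha_\varepsilon(t)=O(\varepsilon/h)$. Almost sure convergence involves all small widths at once. Wschebor's theorem has been extended to other Gaussian processes, stable processes and martingales [2, 3], to large deviations [13] and to matrix Brownian motion [7]; see the survey [20]. The versions known to us take a kernel of bounded variation, or a smoother one. Marcus and Rosen [14] treat very rough Gaussian processes, but use plain increments. For quadratic variation along partitions, a logarithmic threshold was found by Dudley [9] and shown to be sharp by Fernández de la Vega [10]. We know of no earlier necessary condition on the kernel.

With $\widehat\varphi(\xi)=\int e^{-i\xi x}\varphi(x)\,dx$, define
$$\varphi^*(\xi)=\sup_{|\eta|\ge\xi}|\widehat\varphi(\eta)|,\qquad \mathcal I(\varphi)=\int_1^\infty\varphi^*(\xi)^2\,\frac{d\xi}{\xi}.$$

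**Theorem 1.** *If $\mathcal I(\varphi)<\infty$, then a.s. every width is regular. For each $G\in\mathcal G_2$ and each $p$,*
$$\lim_{\varepsilon\to0}\|\widehat\alpha_\varepsilon-\alpha\|_p=0\quad a.s.$$

**Theorem 2.** *If $\mathcal I(\varphi)=\infty$, the following statements hold almost surely.*

*(i) For a residual set of widths, $X^\varepsilon$ is non-differentiable at almost every point of $[0,1]$.*

*(ii) For every bounded Borel function $\tau\ge\sigma$ on $[0,1]$, there are regular widths $\varepsilon_n\to0$ such that*
$$\|\widehat\alpha_{\varepsilon_n}-\alpha_\tau\|_p\to0\qquad\text{for all }G\in\mathcal G_2\text{ and all }p.$$
*They can be chosen outside any given Lebesgue null set.*

*(iii) For $G(x)=x^2$, the limit points of $\widehat\alpha_\varepsilon$ in $L^p[0,1]$, as $\varepsilon\to0$ through regular widths, are exactly the functions $f\in L^p$ with $f\ge\sigma^2$ a.e.*

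**Remark.** For bounded $G$ we have $\int_0^1G(Z_\varepsilon)=\int_0^1\widehat\alpha_\varepsilon+O(h)$. Hence Wschebor's theorem for Brownian motion holds for a compactly supported kernel in $L^2$ if and only if $\mathcal I(\varphi)<\infty$. Otherwise every law $\mathcal N(0,c)$ with $c\ge1$ is a limit point of the occupation measures.

Functions of faster growth have an exact criterion too, though a less explicit one. For real $u\in L^2(\mathbb R)$ and $2\le r<\infty$, put
$$\|u\|_*^2=\sup_{R\ge2}\frac1{\log R}\int_{-R}^R|\widehat u|^2,\qquad \mathcal N_r(\varphi)=\sup_{\|u\|_*\le1}\|\varphi*u\|_{L^r[0,1]}.$$

**Theorem 3.** *Let $2\le r<\infty$.*

*(i) If $\mathcal N_r(\varphi)<\infty$, the conclusions of Theorem 1 hold for every $G\in\mathcal G_r$. This is the case when*
$$\int_1^\infty\varphi^*(\xi)^2(\log\xi)^{r/2-1}\,\frac{d\xi}{\xi}<\infty.\tag{1}$$

*(ii) If $\mathcal N_r(\varphi)=\infty$ and $G(x)=|x|^r$, then $\operatorname{ess\,lim\,sup}_{\varepsilon\to0}\|\widehat\alpha_\varepsilon\|_1=\infty$ a.s.*

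We now consider the $L^p$ deviation for $G(x)=x^2$. Writing $\mathbb E_0$ for expectation when $b\equiv0$, set
$$\beta_{\varepsilon,h}=\sqrt{h/\varepsilon}\,(\widehat\alpha_{\varepsilon,h}-\mathbb E_0\widehat\alpha_{\varepsilon,h}),\qquad D_p(\varepsilon,h)=\frac{\|\beta_{\varepsilon,h}\|_p^p-\mathbb E_0\|\beta_{\varepsilon,h}\|_p^p}{\sqrt h}.$$
Let $\rho(z)=\|\varphi\|_2^{-2}\int\varphi(x)\varphi(x+z)\,dx$, $\Gamma=K*K/\|K\|_2^2$ and $\Sigma^2(t)=2\sigma^4(t)\|\rho\|_2^2\|K\|_2^2$. With $Z'$ an independent copy of $Z$, the limiting variance found in [8] is
$$\Sigma_p^2=\int_0^1\Sigma^{2p}(t)\,dt\int_{-1}^1\operatorname{Cov}\Big(|Z|^p,\ \big|\Gamma(x)Z+\sqrt{1-\Gamma^2(x)}\,Z'\big|^p\Big)dx.$$

**Theorem 4.** *Let $G(x)=x^2$ and let $K$ be Lipschitz.*

*(i) Suppose $\mathcal I(\varphi)<\infty$. Let $\varepsilon_n,h_n$ be deterministic, with $h_n\to0$ and $h_n/\varepsilon_n\to\infty$. For any random variables $\widehat\varepsilon_n,\widehat h_n$ such that $\widehat\varepsilon_n/\varepsilon_n\to1$ and $\widehat h_n/h_n\to1$ in probability,*
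$$D_p(\widehat\varepsilon_n,\widehat h_n)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma_p^2).$$

*(ii) Suppose $\mathcal I(\varphi)=\infty$ and $h\le\frac12$. Then a.s. the essential supremum of $D_p(\cdot,h)$ is $+\infty$ on every open subinterval of $(0,h)$.*

**Remark.** The choice $G(x)=\log|x|$, also considered in [8], belongs to no class $\mathcal G_r$ and is not covered here.

**Examples.** Below, $\chi$ is a smooth even density supported in $[-\frac12,\frac12]$ and $c$ is a normalizing constant. Since $\varphi^*$ is nonincreasing, $\mathcal I(\varphi)<\infty$ forces $\varphi^*(\xi)^2\log\xi\to0$.

*(a) Regular kernels.* If $\omega$ is the $L^1$ modulus of continuity of $\varphi$, then $\varphi^*(\xi)\le\frac12\omega(\pi/\xi)$. So Hölder kernels and kernels of bounded variation satisfy (1) for all $r$. A modulus $O(|\log\delta|^{-a})$ with $a>\frac12$ gives $\mathcal I(\varphi)<\infty$.

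*(b) The exponent $\frac12$ is sharp.* Take $N_k=\exp(4^k)$ and $\varphi(x)=c\chi(x)(1+\sum_{k\ge1}2^{-k}\cos N_kx)$. This density has uniform modulus $O(|\log\delta|^{-1/2})$, and $\widehat\varphi(N_k)\sim c2^{-k-1}$. Hence $\mathcal I(\varphi)=\infty$.

*(c) A differentiable symmetric density may fail.* Such kernels are allowed in [8]. For $k\ge1$, take smooth even functions $0\le\chi_k(x)\le x^2$ supported in $\{2^{-k-2}\le|x|\le2^{-k-1}\}$, whose integrals satisfy $0<v_{k+1}\le v_k/10$. The density $\varphi(x)=c\sum_k\chi_k(x)(1+\cos N_kx)$ is everywhere differentiable. As $N_k\to\infty$, the first $k$ terms contribute $cv_k/2+o(1)$ to $\widehat\varphi(N_k)$, and the others contribute at most $2cv_k/9$. We can thus choose the $N_k$ successively so that $|\widehat\varphi(N_k)|\ge cv_k/4$ and $\log N_k\ge v_k^{-2}$. Then $\mathcal I(\varphi)=\infty$.

Section 2 draws the consequence for testing. Section 3 states the lemmas, Section 4 derives the theorems from them, and Section 5 proves the lemmas.

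## 2. Application to a test with data-driven width

Consider the hypothesis $H_0:\sigma=\sigma_0$, with unknown drift, and take $G,K,\varepsilon_n,h_n$ as in Theorem 4. Under $H_0$, the centerings in $D_p$ and the constant $\Sigma_p$ are known. Let $z_a$ be the upper $a$-quantile of $Z$, with $0<a<1$, and reject $H_0$ when
$$D_p(\widehat\varepsilon_n,\widehat h_n)>z_a\Sigma_p .$$

**Corollary.** *This test has asymptotic level $a$ for all choices of regular random widths $\widehat\varepsilon_n$ and random windows $\widehat h_n$ with $\widehat\varepsilon_n/\varepsilon_n\to1$ and $\widehat h_n/h_n\to1$ in probability if and only if $\mathcal I(\varphi)<\infty$.*

Sufficiency is Theorem 4(i), a statement of Anscombe's type [1]. If $\mathcal I(\varphi)=\infty$, take $\widehat h_n=h_n$. By Theorem 4(ii), for large $n$ the test rejects on a set of regular widths of positive measure in $[\varepsilon_n,(1+1/n)\varepsilon_n]$. Drawing $\widehat\varepsilon_n$ from this set rejects a true hypothesis with probability one.

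## 3. Auxiliary results in the case $b\equiv0$

By Girsanov's theorem, the laws of $X$ on $C[-1,2]$ with and without drift are equivalent. Almost sure statements and convergence in probability therefore reduce to the case $b\equiv0$. The limit law in Theorem 4 is transferred in Lemma 6. From now on $b\equiv0$ and $\|\varphi\|_2=1$. We extend $\sigma$ by constants, and $X$ accordingly, to the whole line.

For real $\psi\in L^2$ supported in $[-1,1]$, put
$$Z^\psi_\varepsilon=\varepsilon^{-1/2}\psi(\cdot/\varepsilon)*\dot X .$$
This is a distribution, defined pathwise for all $\varepsilon$, and $Z_\varepsilon=Z_\varepsilon^\varphi$. For fixed $\varepsilon$ it is a Gaussian process whose value at $t$ depends on the increments of $X$ in $[t-\varepsilon,t+\varepsilon]$. Its variance tends uniformly to $\|\psi\|_2^2\sigma^2(t)$.

Fix a smooth density $\theta$ supported in $[-\frac12,\frac12]$, and put $\theta^R(x)=R\theta(Rx)$ for $R\ge1$. Then
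$$Z_\varepsilon^{\varphi*\theta^R}=\theta^{R/\varepsilon}*Z_\varepsilon.\tag{2}$$

Let $R_j=2^{2^j}$, $E_0=[-2,2]$ and $E_j=\{R_{j-1}<|\xi|\le R_j\}$ for $j\ge1$. Denote by $u_j$ the projection of $u$ on the space $\mathcal H_j$ of real $L^2$ functions with spectrum in $E_j$. We replace $\|u\|_*$ by the equivalent norm $\sup_j2^{-j/2}\|u_j\|_2$. For a given $\psi$, write $m_j=\sup_{E_j}|\widehat\psi|^2$ and $e_j=\|\psi_j\|_2^2$.

We use four classical facts.

**(F1)** Let $\zeta$ be a centered Gaussian vector in a Hilbert space, with covariance operator at most $c\,\mathrm{Id}$. If $f$ is $\ell$-Lipschitz, then $\mathbb P(f(\zeta)>\mathbb Ef(\zeta)+x)\le e^{-x^2/(2c\ell^2)}$ [6].

**(F2)** If $f_j\in\mathcal H_j$ and $2\le r<\infty$, then $\|\sum f_j\|_r^2\le C_r\sum\|f_j\|_r^2$. This follows from Khintchine's inequality and the Marcinkiewicz multiplier theorem [18, Ch. IV], since each $E_j$ is a union of dyadic intervals.

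**(F3)** A centered quadratic form $\Delta$ in white noise, with symmetric operator $A$, satisfies $\mathbb P(|\Delta|>2\|A\|_{HS}\,y+2\|A\|y^2)\le2e^{-y^2}$ [6].

**(F4)** Consider an array of centered $m$-dependent variables, with $m$ fixed, bounded in every $L^q$. The sum of $n$ terms divided by $\sqrt n$ is bounded in every $L^q$. It is asymptotically normal if its variance converges [4].

**Lemma 1.** *(a) Condition (1) for $\psi$ is equivalent to $\sum_j2^{jr/2}m_j<\infty$, and it implies $\mathcal N_r(\psi)<\infty$.*

*(b) If $\mathcal N_r(\varphi)<\infty$, then $\mathcal N_r(\varphi-\varphi*\theta^R)\to0$ as $R\to\infty$.*

For an interval $Q$ of length $\delta$, write $\|f\|_Q=(\delta^{-1}\int_Q|f|^r)^{1/r}$. This is infinite for a distribution that is not in $L^r$ on the interior of $Q$.

**Lemma 2** (maximal inequality). *Let $q<\infty$. The following hold uniformly in $\delta$ and $Q$.*

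*(a) $\big\|\sup_{\delta\le\varepsilon\le2\delta}\|Z_\varepsilon^\psi\|_Q\big\|_{L^q}\le C\big(\|\psi\|_2+\mathcal N_r(\psi)\big)$.*

*(b) If $\mathcal N_r(\varphi)<\infty$, then*
$$\omega_Q(\eta)=\sup\{\|Z_\varepsilon-Z_{\varepsilon'}\|_Q:\ \varepsilon,\varepsilon'\in[\delta,2\delta],\ |\varepsilon-\varepsilon'|\le\eta\delta\}$$
*tends to $0$ in $L^q$ as $\eta\to0$. In particular, $\varepsilon\mapsto Z_\varepsilon$ is a.s. continuous with values in $L^r_{loc}$.*

The negative results rest on the next lemma. A signal with small norm $\|u\|_*$ cannot be detected once it has been randomly dilated and translated, although a filter of the matching width may respond strongly to it. The proof uses the second moment method of signal detection [11]. The point of view is that of randomized shifts in Gaussian multiplicative chaos [12, 17].

**Lemma 3** (hiding a signal). *Let $(s,y)$ be independent of $X$ and uniform on a nondegenerate rectangle $[s_0,s_1]\times[y_0,y_1]$, with $1\le s_0<s_1\le2s_0$. For $u\in L^2(\mathbb R)$, set*
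$$u_{s,y}(t)=\sqrt s\,u(s(t-y)),\qquad \widetilde X_t=X_t+\int_{-1}^tu_{s,y}.$$
*For every Borel set $\mathcal E$ of pairs (path, width),*
$$\mathbb P\Big(\operatorname{Leb}\{\varepsilon\in[1/s_1,1/s_0]:(X,\varepsilon)\in\mathcal E\}>0\Big)\ge\mathbb P\big((\widetilde X,1/s)\in\mathcal E\big)-o(1)$$
*as $\|u\|_*\to0$. The error depends only on $\|u\|_*$, the rectangle and $\min\sigma$.*

A tilde will mark quantities computed from $\widetilde X$. At the width $\varepsilon=1/s$, a change of variable gives
$$\widetilde Z_\varepsilon(t)=Z_\varepsilon(t)+(\varphi*u)(s(t-y)).\tag{3}$$

**Lemma 4** (signals that imitate noise). *If $\mathcal I(\varphi)=\infty$, there are real trigonometric sums $g_m$ with the following properties, where $\Lambda_m=\varphi*g_m$.*

*(a) $\|wg_m\|_*\to0$ for every compactly supported step function $w$.*

*(b) $\|\varphi*(1_Jg_m)\|_2\le C$ for all $m$ and all intervals $J$ of length at most $2$.*

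*(c) For each integer $l\ge0$, $\int_J\Lambda_m^l-|J|\,\mathbb EZ^l\to0$, uniformly over intervals $J$ of length at most $1$.*

Part (c) is a form of the Salem–Zygmund theorem [16]. The next lemma is an elementary inequality for multiplier processes, in the spirit of Mendelson [15].

**Lemma 5.** *Let $L\ge1$ and let $\mathcal A$ be a finite set with $\log|\mathcal A|\le cL$. For $1\le\ell\le n$, let $(B_\ell,(x_{\ell,a},U_{\ell,a})_{a\in\mathcal A})$ be independent families such that $B_\ell\ge1$, $\mathbb EB_\ell^4\le c$, $U_{\ell,a}\ge0$, and*
$$\mathbb P(U_{\ell,a}>y)\le2e^{-y^2},\qquad|x_{\ell,a}|\le B_\ell\big(U_{\ell,a}/\sqrt L+U_{\ell,a}^2/L\big).$$
*Then $\mathbb E\max_a|\sum_\ell(x_{\ell,a}-\mathbb Ex_{\ell,a})|\le C\sqrt n$, where $C$ depends only on $c$.*

The last lemma is the limit theorem of [8] for $G(x)=x^2$. We include a proof because our assumptions on $\varphi$ and $h$ are weaker.

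**Lemma 6.** *For $G(x)=x^2$, the quantities $\mathbb E|\beta_{\varepsilon,h}(t)|^q$ and $\operatorname{Var}D_p(\varepsilon,h)$ are bounded for $\varepsilon\le h\le1$. Along deterministic sequences with $h\to0$ and $h/\varepsilon\to\infty$, $D_p(\varepsilon,h)$ converges in law to $\mathcal N(0,\Sigma_p^2)$. This convergence also holds in the presence of the drift.*

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1 and of Theorem 3(i)

By Lemma 1(a), it suffices to treat the case $\mathcal N_r(\varphi)<\infty$ and $G\in\mathcal G_r$. Lemma 2(a), applied to countably many overlapping intervals, shows that a.s. every $Z_\varepsilon$ lies in $L^r_{loc}$. So all widths are regular.

Fix an integer $L\ge1$ and let $\delta=2^{-n}$. For each interval $J=[iL\delta,(i+1)L\delta]$ that meets $I$, define
$$A_J=\sup_{\delta\le\varepsilon\le2\delta}\Big|\frac1{|J|}\int_J(G(Z_\varepsilon)-\alpha)\Big|,\qquad B_J=\sup_{\delta\le\varepsilon\le2\delta}\frac1{|J|}\int_J|G(Z_\varepsilon)-\alpha|.$$
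By Lemma 2(a), these variables are bounded in every $L^q$, uniformly in $n,L,J$. We first show that
$$\kappa_L:=\limsup_n\max_J\|A_J\|_{L^p}\longrightarrow0\qquad(L\to\infty).\tag{4}$$

For each $\eta>0$ there is $C_\eta$ such that
$$|G(x)-G(y)|\le\eta(1+|y|^{r+1})+C_\eta|x-y|^r .$$
For large $|y|$ this follows from the growth bound. For bounded $y$, use uniform continuity when $|x-y|$ is small, and the growth bound otherwise.

Apply this inequality to $x=Z_\varepsilon$ and $y=Z_{\varepsilon'}$, where $\varepsilon'$ is the point of the grid $\{\delta(1+i/m):0\le i\le m\}$ nearest to $\varepsilon$. For each grid point, the averages over $J$ of $G(Z_{\varepsilon'})$ and $|Z_{\varepsilon'}|^{r+1}$ differ from their means by $O(L^{-1/2})$ in $L^p$, by (F4). Also $\mathbb EG(Z_{\varepsilon'})\to\alpha$ uniformly. Hence, for $\eta\le1$,
$$\kappa_L\le C\eta+C_\eta\sup_{\delta,Q}\|\omega_Q(1/m)^r\|_{L^p}+CmL^{-1/2}.$$
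Let $L\to\infty$, then $m\to\infty$, then $\eta\to0$. By Lemma 2(b), this proves (4).

Let $\omega_K$ be the modulus of continuity of $K$. If $\delta\le\varepsilon\le2\delta$ and $h\ge L\delta$, then freezing $K_h$ on each $J$ gives
$$|\widehat\alpha_\varepsilon(t)-K_h*\alpha(t)|\le\frac{L\delta}{h}\sum_{J\cap[t-h/2,\,t+h/2]\ne\emptyset}\big(\|K\|_\infty A_J+\omega_K(L\delta/h)B_J\big).$$
The sum has at most $3h/(L\delta)$ terms. By Jensen's inequality,
$$\|\widehat\alpha_\varepsilon-K_h*\alpha\|_p^p\le CL\delta\sum_JA_J^p+C\omega_K(L\delta/h)^p\,L\delta\sum_JB_J^p .$$
The pairs $(A_J,B_J)$ are finitely dependent, so $L\delta\sum A_J^p$ and $L\delta\sum B_J^p$ have variance $O(L2^{-n})$. Almost surely they differ from their means by $o(1)$. Since $h/\varepsilon\to\infty$ and $K_h*\alpha\to\alpha$ uniformly, we obtain
$$\limsup_{\varepsilon\to0}\|\widehat\alpha_\varepsilon-\alpha\|_p\le C\kappa_L\quad\text{a.s.}$$
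Now let $L\to\infty$. The proof applies equally to kernels supported in $[-1,1]$. ∎

### 4.2. Proof of Theorem 2

**Proof of (i).** Apply Lemma 3 to a rectangle $[s_0,s_1]\times[0,1]$ and to $u=A\,1_{[-2s_1,2s_1]}\,g_m$, where $A>0$. On $[0,1]$, formula (3) reads
$$\widetilde Z_\varepsilon(t)=Z_\varepsilon(t)+A\Lambda_m(s(t-y)).$$
By Lemma 4(c) and the method of moments,
$$\limsup_m\mathbb E\operatorname{Leb}\{t\in[0,1]:|\widetilde Z_\varepsilon(t)|\le M\}\le\mathbb P(\|\sigma\|_\infty|Z|>\sqrt A)+\mathbb P(A|Z|\le M+\sqrt A).$$
The right side tends to $0$ as $A\to\infty$, and for each $A$ we have $\|u\|_*\to0$ as $m\to\infty$. Markov's inequality and Lemma 3 therefore give the following. Almost surely, for every integer $M\ge1$, each open interval of widths contains a set of positive measure of regular widths with
$$\operatorname{Leb}\{t\in[0,1]:|Z_\varepsilon(t)|\le M\}<1/M.\tag{5}$$

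For $n\ge2$, let $O_n$ be the set of widths for which some $\delta\in(0,1/n)$ satisfies
$$\operatorname{Leb}\{t\in[0,1]:|X^\varepsilon_{t+\delta}-X^\varepsilon_t|>n\delta\}>1-1/n .$$
This set is open because $X^\varepsilon_t$ is jointly continuous, and it is dense by (5). For $\varepsilon\in\bigcap_nO_n$, a sequence of difference quotients of $X^\varepsilon$, with steps tending to $0$, tends to infinity in measure in absolute value. A finite derivative can then exist only on a null set.

**Proof of (ii).** First let $\tau^2=\sigma^2+w^2$, where $w$ is a compactly supported step function. For each $n$, use the rectangle $[n,n+1]\times[0,1/n]$ and the signal $u=w(\cdot/n)g_m$. By Lemma 4(a), we can take $m=m(n)\ge n$ so large that the error in Lemma 3 is below $1/n$.

Condition on $(s,y)$ and put $\varepsilon=1/s$. The estimates below are uniform in $(s,y)$. By (3), $\widetilde Z_\varepsilon=Z_\varepsilon+H$ with $H$ deterministic. Lemma 4(b) gives $\varepsilon^{-1}\int_QH^2\le C_w$ for every interval $Q$ of length $\varepsilon$.

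For $G\in\mathcal G_2$, the estimator $\widetilde\alpha_\varepsilon(t)$ computed from $\widetilde X$ is thus an average of about $h/\varepsilon$ finitely dependent terms, bounded in every $L^q$. So it is bounded in every $L^q$, and its variance is $O(\varepsilon/h)$.

Let $t$ be a continuity point of $w$. For large $n$,
$$H(v)=w(t)\Lambda_m(s(v-y))\qquad\text{whenever }|v-t|\le h/2 .$$
Give $v$ the density $K_h(t-v)$. Since $hs\to\infty$ and $K$ is uniformly continuous, Lemma 4(c) shows that every moment of $\Lambda_m(s(v-y))$ tends to the corresponding moment of $Z$. Also $\operatorname{Var}Z_\varepsilon(v)\to\sigma^2(t)$ uniformly over these $v$.

Hence $Z_\varepsilon(v)+H(v)$ converges in law to $\mathcal N(0,\tau^2(t))$, with bounded fourth moments. It follows that $\mathbb E\widetilde\alpha_\varepsilon(t)\to\alpha_\tau(t)$. By dominated convergence, $\|\widetilde\alpha_\varepsilon-\alpha_\tau\|_p\to0$ in probability.

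Fix $p$, $\eta>0$ and finitely many functions $G$. By Lemma 3, with probability tending to one, the regular widths in $[1/(n+1),1/n]$ at which $\|\widehat\alpha_\varepsilon-\alpha_\tau\|_p<\eta$ for all these $G$ form a set of positive measure. This event therefore occurs for infinitely many $n$, almost surely.

Intersect these almost sure events over integers $p$, rational $\eta$, step functions $w$ with rational data, and finite subsets of a countable family $\mathcal G^0$. We take $\mathcal G^0$ to consist of $x^2$ and a uniformly dense subset of $C_c(\mathbb R)$. Every bounded $\tau\ge\sigma$ is a bounded a.e. limit of functions $\sqrt{\sigma^2+w^2}$. A diagonal choice gives widths $\varepsilon_n\to0$, outside the prescribed null set, for which (ii) holds for all $G\in\mathcal G^0$.

The convergence extends to $C_c(\mathbb R)$ by uniform approximation. For $G\in\mathcal G_2$ and a continuous cutoff $0\le\chi\le1$, we have $|G-\chi G|\le C(1+x^2)(1-\chi)$. Convergence is already known for this majorant, and its limit is uniformly small when $\chi=1$ on a large interval. This proves (ii).

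**Proof of (iii).** The set of limit points is closed. By (ii), it contains every $f\in L^p$ with $f\ge\sigma^2$.

Conversely, suppose $\widehat\alpha_{\varepsilon_n}\to f$ in $L^p$. Let $\psi=\varphi*\theta^R$, with $R$ an integer. By (2) and Jensen's inequality,
$$K_h*(Z^\psi_\varepsilon)^2\le\theta^{R/\varepsilon}*\widehat\alpha_\varepsilon$$
on any compact subset of $(0,1)$, for small $\varepsilon$. Since $\psi$ is smooth, Section 4.1 shows that the left side tends a.s. to $\|\psi\|_2^2\sigma^2$. Along $\varepsilon_n$, the right side tends to $f$. So $f\ge\|\psi\|_2^2\sigma^2$, and we let $R\to\infty$. ∎

### 4.3. Proof of Theorem 3(ii)

Since $\mathcal N_r(\varphi)=\infty$, there are signals $u$ with $\|u\|_*\to0$ and $\|\varphi*u\|_{L^r[0,1]}\to\infty$. Apply Lemma 3 to $[n,n+1]\times[\frac14,\frac12]$, with $n\ge4$. By (3),
$$\|\widetilde Z_\varepsilon\|_{L^r[1/4,3/4]}\ge s^{-1/r}\|\varphi*u\|_{L^r[0,1]}-\|Z_\varepsilon\|_{L^r[1/4,3/4]},$$
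and the right side tends to infinity in probability. So a.s. $\int_{1/4}^{3/4}|Z_\varepsilon|^r$ is essentially unbounded on each interval $[1/(n+1),1/n]$. When $h\le\frac12$, this integral is at most $\|\widehat\alpha_\varepsilon\|_1$. ∎

### 4.4. Proof of Theorem 4

**Proof of (ii).** We have
$$\|\beta_{\varepsilon,h}\|_p\ge\sqrt{h/\varepsilon}\,\Big(\int_{1/4}^{3/4}Z_\varepsilon^2-\|\sigma\|_\infty^2\Big).$$
The centering in $D_p$ is bounded by Lemma 6, so (5) gives the result.

**Proof of (i).** For $a=(\lambda,\mu)\in[1,2]^2$, write $\beta_a=\beta_{\lambda\varepsilon,\mu h}$ and $\mathsf D(\beta)=h^{-1/2}(\|\beta\|_p^p-\mathbb E\|\beta\|_p^p)$. We shall prove that
$$\lim_{\eta\to0}\ \sup_{\varepsilon\le h\le1/2}\ \mathbb E\sup_{a\in[1,1+\eta]^2}|\mathsf D(\beta_a)-\mathsf D(\beta_{(1,1)})|=0.\tag{6}$$
Since $D_p(\lambda\varepsilon,\mu h)=\mu^{-1/2}\mathsf D(\beta_a)$, assertion (i) then follows from Lemma 6 and from (6) applied at $(\varepsilon_n,h_n)/\sqrt{1+\eta}$.

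*Step 1: quadratic forms.* Put $N=h/\varepsilon\ge1$, measure time in units of $\varepsilon$, and let $T_f$ denote convolution by $f$. Then $\beta_a(t)$ is a centered quadratic form in white noise, with operator $N^{-1/2}\sigma T_\psi^*kT_\psi\sigma$, where
$$\psi(x)=\lambda^{-3/4}\varphi(x/\lambda),\qquad k(x)=\mu^{-1/2}K\Big(\frac{t-\varepsilon x}{\mu h}\Big).$$
Here $k$ and the rescaled $\sigma$ act by multiplication. Both $k$ and $k'$ are bounded by a constant and vanish outside an interval of length $2N$. We shall use the bounds
$$\|T_f^*kT_g\|\le\|\widehat f\|_\infty\|k\|_\infty\|\widehat g\|_\infty,\qquad\|T_f^*kT_g\|_{HS}\le\|f\|_2\|k\|_2\|\widehat g\|_\infty.\tag{7}$$

*Step 2: increments.* Let $a_j$ be $a$ rounded down to the grid $(1+R_j^{-2}\mathbb Z)^2$. Define $\beta_{j,a}$ as $\beta_{a_j}$ with $\varphi$ replaced by $\varphi^{(j)}=\varphi*\theta^{R_j}$, without renormalizing. For $j\ge3$, set
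$$\Delta_{j,a}=\beta_{j,a}-\beta_{j-1,a},\qquad d_j=\varphi^{(j)}-\varphi^{(j-1)},$$
$$\nu_j=\varphi^*(R_{j-3})+R_{j-3}^{-1},\qquad\eta_j=2^j\nu_j^2+\|d_j\|_2^2 .$$
Since $\theta$ is a smooth density,
$$|\widehat d_j(\xi)|\le C|\widehat\varphi(\xi)|\min\big(1,\ |\xi|/R_{j-1},\ R_j/|\xi|\big).$$
Thus $\|\widehat d_j\|_\infty\le C\nu_j$ and $\sum\|d_j\|_2^2<\infty$. Together with $\mathcal I(\varphi)<\infty$, this gives $\sum\eta_j<\infty$.

We claim that the operator $A$ of $\Delta_{j,a}(t)$ satisfies
$$\|A\|\le C\nu_j^2\le C2^{-j}\eta_j,\qquad\|A\|_{HS}\le C(\nu_j\|d_j\|_2+\nu_j^2)\le C2^{-j/2}\eta_j.\tag{8}$$

First move the parameter from $a_{j-1}$ to $a_j$, keeping the kernel $\varphi^{(j-1)}$. This changes $\psi$ by $O(R_{j-1}^{-1})$ in $L^2$ and in $L^1$, and it changes $k$ uniformly by $O(R_{j-1}^{-2})$. Since $R_{j-1}=R_{j-3}^4$, the bounds (7) show that this part satisfies (8).

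Next change the kernel. The dilation by $\lambda$ affects only constants, so take $\lambda=1$. The difference of the operators $T_\psi^*kT_\psi$ is the symmetric part of $T_{d_j}^*kT_g$, where $g=\varphi^{(j)}+\varphi^{(j-1)}$. Write $g=g^-+g^+$, where $g^-$ carries the frequencies $|\xi|\le R_{j-3}$.

As $\|\widehat{g^+}\|_\infty\le2\nu_j$, the term with $g^+$ satisfies (8) by (7). For the other term, write $d_j=f'$, where $\|f\|_2+\|\widehat f\|_\infty\le C/R_{j-1}$. Integration by parts gives
$$T_{d_j}^*kT_{g^-}=-T_f^*\big(k'T_{g^-}+kT_{(g^-)'}\big).$$
By (7), its operator norm is $O(R_{j-3}^{-3})$ and its Hilbert–Schmidt norm is $O(\sqrt N R_{j-3}^{-3})$. This proves (8).

*Step 3: summation.* By (F3) and (8), we can write
$$|\Delta_{j,a}(t)|=C\eta_j(2^{-j/2}U+2^{-j}U^2),\qquad U\ge0,\quad\mathbb P(U>y)\le2e^{-y^2}.$$
At level $j$, the pair $(a_{j-1},a_j)$ takes at most $e^{C2^j}$ values. A union bound gives $\|\max_a|\Delta_{j,a}(t)|\|_{L^q}\le C_q\eta_j$. Hence $S(t)=\sup_{j\ge2,\,a}|\beta_{j,a}(t)|$ is bounded in every $L^q$.

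Put $x_a(t)=|\beta_{j,a}(t)|^p-|\beta_{j-1,a}(t)|^p$. Then
$$|x_a(t)|\le p\,(1+S(t)^{p-1})\,|\Delta_{j,a}(t)|.$$
All these variables depend only on the noise in $[t-3h,t+3h]$. Write $\int_0^1$ as an integral over $t\in[0,6h]$ of a sum over the points $t+6h\ell\le1$, $\ell\ge0$. Each such sum has at most $1/h$ independent terms. Lemma 5 with $L=2^j$ gives
$$\mathbb E\max_a|\mathsf D(\beta_{j,a})-\mathsf D(\beta_{j-1,a})|\le h^{-1/2}\cdot6h\cdot C\eta_jh^{-1/2}\le C\eta_j .$$

By (2) and Lemma 2(b), a.s. $\beta_{j,a}(t)\to\beta_a(t)$ for all $a$ and $t$. Domination by $S$ gives $\mathsf D(\beta_{j,a})\to\mathsf D(\beta_a)$. Finally, $\beta_{J,a}$ does not depend on $a\in[1,1+\eta]^2$ when $\eta<R_J^{-2}$. The expectation in (6) is then at most $C\sum_{j>J}\eta_j$, which tends to $0$ as $J\to\infty$. ∎

## 5. Proofs of the lemmas in Section 3

### 5.1. Proof of Lemma 1

(a) The integral of $(\log\xi)^{r/2-1}/\xi$ over $[R_j,R_{j+1}]$ is of order $2^{jr/2}$. Moreover $m_{j+1}\le\psi^*(R_j)^2\le\sum_{i\ge j}m_i$. This gives the equivalence.

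If $\|u\|_*\le1$, then $\|\psi*u_j\|_2^2\le2^jm_j$ and $\|\psi*u_j\|_\infty^2\le2^je_j$. Interpolation, (F2) and Hölder's inequality yield
$$\|\psi*u\|_r^2\le C\sum_j2^jm_j^{2/r}e_j^{1-2/r}\le C\Big(\sum_j2^{jr/2}m_j\Big)^{2/r}\|\psi\|_2^{2-4/r}.$$

(b) Let $t_J$ be the supremum defining $\mathcal N_r(\varphi)$, restricted to signals with $u_j=0$ for $j\le J$. We claim that $t_J\to0$.

Otherwise there are $c>0$ and signals $u^1,u^2,\dots$, carried by disjoint finite sets of blocks, with $\|u^i\|_*\le1$ and $\|\varphi*u^i\|_{L^r[0,1]}\ge c$. Every sum $\sum_{i\le n}\pm u^i$ has norm $\|\cdot\|_*$ at most $1$. Averaging over the signs gives
$$\mathcal N_r(\varphi)^r\ge\int_0^1\Big(\sum_{i\le n}|\varphi*u^i|^2\Big)^{r/2}\ge nc^r$$
for all $n$, a contradiction.

Splitting $u$ at frequency $R_J$ now gives $\mathcal N_r(\varphi-\varphi*\theta^R)\le2t_J+C2^{J/2}R_J/R$. Let $R\to\infty$ and then $J\to\infty$. ∎

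### 5.2. Proof of Lemma 2

(a) Only the upper bound of $\sigma$ will be used. By scaling and translation, we may take $\delta=1$ and $Q=[0,1]$. We may also assume $\psi\neq0$, so that every $e_j$ is positive because $\widehat\psi$ is analytic.

Let $\Phi(\xi)=\int_{-2}^3e^{-i\xi v}\,dX_v$. Integration by parts defines $\Phi$ pathwise, as a smooth function of at most linear growth. For $s=1/\varepsilon\in[\frac12,1]$, let $\zeta(s)$ be the distribution with Fourier transform $\Phi(s\xi)$, and let $\zeta_j(s)\in\mathcal H_j$ be its blocks. On $(0,1)$,
$$Z_\varepsilon^\psi(t)=\sqrt s\,(\psi*\zeta(s))(st).\tag{9}$$

Define a norm on $\mathcal H_j$ by
$$[f]_j=\inf\big\{e_j^{-1/2}\|\psi*f^{(1)}\|_{L^r(\mathbb R)}+2^{-j/2}\|f^{(2)}\|_2:\ f=f^{(1)}+f^{(2)},\ f^{(1)},f^{(2)}\in\mathcal H_j\big\}.$$
We show that $Y=\sup_{j,s}[\zeta_j(s)]_j$ has moments of all orders, bounded independently of $\psi$.

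The Gaussian variable $(\psi*\zeta_j(s))(x)=\int_{-2}^3\psi_j(x-sv)\,dX_v$ has a variance $V(x)$ with $\sup V\le Ce_j$ and $\int V\le Ce_j$. Hence $\mathbb E\|\psi*\zeta_j(s)\|_r^r\le Ce_j^{r/2}$, and so $\mathbb E[\zeta_j(s)]_j\le C$.

The covariance operator of $\zeta_j(s)$ is at most $C\,\mathrm{Id}$, and $[\cdot]_j$ is $2^{-j/2}$-Lipschitz. On a grid of values of $s$ with mesh $R_j^{-4}$, (F1) gives
$$\mathbb P\big(\max_{\rm grid}[\zeta_j(s)]_j>C+x\big)\le2R_j^4\,e^{-c2^jx^2}.$$
For large $x$, the sum of these bounds over $j$ is $O(e^{-cx^2/2})$.

Between grid points,
$$\sup_{|s-s'|\le R_j^{-4}}\|\zeta_j(s)-\zeta_j(s')\|_2^2\le R_j^{-4}\int_{1/2}^1\int_{E_j}\xi^2|\Phi'(s\xi)|^2\,d\xi\,ds .$$
As $\Phi'(\xi)$ is Gaussian with bounded variance, the right side is $O(R_j^{-1})$ in every $L^q$. This proves the moment bound for $Y$.

For each $s$, choose decompositions $\zeta_j(s)=f_j^{(1)}+f_j^{(2)}$ with
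$$\|\psi*f_j^{(1)}\|_r\le2Y\sqrt{e_j},\qquad\|f_j^{(2)}\|_2\le2Y2^{j/2}.$$
Apply (F2) to the first components and the definition of $\mathcal N_r$ to the second. For all $J$ and $s$ we obtain
$$\Big\|\psi*\sum_{j\le J}\zeta_j(s)\Big\|_{L^r[0,1]}\le CY\big(\|\psi\|_2+\mathcal N_r(\psi)\big).$$
The partial sums converge to $\psi*\zeta(s)$ as distributions, so the limit obeys the same bound. Now use (9).

(b) Let $\psi=\varphi*\theta^R$. Then $\varepsilon\,\partial_\varepsilon Z^\psi_\varepsilon=Z^{\psi^\sharp}_\varepsilon$, where $\psi^\sharp(x)=-\psi(x)/2-x\psi'(x)$ is smooth. By part (a) and Lemma 1(a),
$$\|\omega_Q(\eta)\|_{L^q}\le C\big(\|\varphi-\psi\|_2+\mathcal N_r(\varphi-\psi)\big)+C_R\,\eta .$$
Let $\eta\to0$ and then $R\to\infty$, using Lemma 1(b). Since $\omega_Q$ is monotone in $\eta$, it also tends to $0$ almost surely. ∎

### 5.3. Proof of Lemma 3

Given $(s,y)$, the laws of $\widetilde X$ and $X$ are equivalent, by the Cameron–Martin theorem. So the law of $(\widetilde X,1/s)$ is absolutely continuous with respect to the product of the law of $X$ and Lebesgue measure on $[1/s_1,1/s_0]$. Outside a null event, $(\widetilde X,1/s)\in\mathcal E$ therefore implies that the section of $\mathcal E$ at $\widetilde X$ has positive measure in that interval.

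It remains to show that the total variation distance between the laws of $\widetilde X$ and $X$ tends to $0$. In law, $X$ is the sum of $(\min\sigma)W$ and an independent process. Adding an independent process, or restricting time, cannot increase this distance. We may thus work with standard white noise on $\mathbb R$, after dividing $u$ by $\min\sigma$.

The likelihood ratio then has mean $1$ and second moment
$$\mathbb E\exp\langle u_{s,y},u_{s',y'}\rangle,$$
where $(s',y')$ is an independent copy of $(s,y)$. We must show that this tends to $1$ as $\kappa=\|u\|_*\to0$.

Since $s_1\le2s_0$, blocks whose indices differ by at least $2$ remain orthogonal after the two dilations. Hence $\langle u_{s,y},u_{s',y'}\rangle=\sum_j\gamma_j$, where, with $u_{-1}=0$,
$$\gamma_j=\big\langle(u_j)_{s,y},\,(u_{j-1}+u_j+u_{j+1})_{s',y'}\big\rangle,\qquad|\gamma_j|\le2\kappa^22^j .$$
For $j\ge1$ and real $f\in L^2$, Plancherel's identity in $y$ gives
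$$\int_0^\infty\!\!\int_{\mathbb R}\langle(u_j)_{s,y},f\rangle^2\,dy\,ds=\|f\|_2^2\int_0^\infty|\widehat{u_j}(\xi)|^2\frac{d\xi}{\xi}\le\frac{C\|f\|_2^2\,\kappa^22^j}{R_{j-1}}.$$
Consequently $\mathbb E\gamma_j^2\le C\kappa^44^j/R_{j-1}$, and
$$\mathbb P(|\gamma_j|>\kappa2^{-j})\le C\kappa^216^j/R_{j-1}.$$

For $\kappa\le\frac12$ the index $j=0$ never satisfies $|\gamma_j|>\kappa2^{-j}$, and a.s. only finitely many indices do. If none does, then $\sum\gamma_i\le2\kappa$. If $j$ is the last one that does, then $\sum\gamma_i\le4\kappa^22^j+2\kappa$. Therefore
$$\mathbb E\exp\sum_i\gamma_i\le e^{2\kappa}\Big(1+C\kappa^2\sum_{j\ge1}16^jR_{j-1}^{-1}e^{4\kappa^22^j}\Big).$$
Since $R_{j-1}=2^{2^{j-1}}$, the series is bounded for small $\kappa$, and the right side tends to $1$. ∎

### 5.4. Proof of Lemma 4

*Choice of frequencies.* By Lemma 1(a), $\sum2^jm_j=\infty$ for $\psi=\varphi$. The series still diverges after we discard the indices with $m_j<4^{-j}$.

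For each remaining $j\ge1$, start from a point $\xi\in[R_{j-1},R_j]$ with $|\widehat\varphi(\xi)|^2=m_j$. If $|\widehat\varphi|$ exceeds $2|\widehat\varphi(\xi)|$ somewhere in $[\xi/2,3\xi/2]$, move to such a point and repeat. Since $|\widehat\varphi|\le1$, there are at most $j$ moves. For large $j$, the final point lies in $[R_{j-2},R_{j+1}]$.

Keep the large indices in a residue class modulo $4$ on which the series diverges. This gives frequencies with $\xi_1\ge4$, $\xi_{k+1}\ge\xi_k^2$, $\widehat\varphi(\xi_k)\neq0$ and
$$\sum_k|\widehat\varphi(\xi_k)|^2\log\xi_k=\infty,\qquad|\widehat\varphi|\le2|\widehat\varphi(\xi_k)|\ \text{ on }[\xi_k/2,3\xi_k/2].\tag{10}$$

*Choice of amplitudes.* Put
$$t_k=\min(1,|\widehat\varphi(\xi_k)|^2\log\xi_k),\qquad\kappa_k=(1+t_1+\dots+t_k)^{-1},$$
and set $a_k=\sqrt{\kappa_kt_k}$ and $c_k=a_k/|\widehat\varphi(\xi_k)|$. Then $\kappa_k\downarrow0$, $a_k\to0$ and $c_k^2\le\kappa_k\log\xi_k$. By the Abel–Dini theorem, $\sum a_k^2=\infty$.

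Let $F_m=\{m,\dots,m'\}$, where $m'$ is the first index for which $\sum_{F_m}a_k^2\ge1$. This sum is at most $2$ and tends to $1$. Define
$$g_m(x)=\sqrt2\sum_{k\in F_m}c_k\cos\big(\xi_kx-\arg\widehat\varphi(\xi_k)\big),\qquad\text{so that}\quad\Lambda_m(x)=\sqrt2\sum_{k\in F_m}a_k\cos\xi_kx .$$

(a) We have $|\widehat w(\xi)|\le C_w/(1+|\xi|)$. The $k$-th term of $\widehat{wg_m}$ thus has norm at most $C_wc_k$ in $L^2[-R,R]$. If $\xi_k>2R$, its norm is at most $C_wc_k\xi_k^{-1/2}$. Since $\log\xi_k$ grows at least geometrically, the sum of these norms is at most $C_w\sqrt{\kappa_m\log R}$ for $R\ge2$.

(b) The Fourier transform of $1_Jg_m$ is bounded by $C\sum_{F_m}c_k(1+||\xi|-\xi_k|)^{-1}$. Split the $k$-th term according to whether $||\xi|-\xi_k|\le\xi_k/2$. The near parts have disjoint supports. By (10), after multiplication by $\widehat\varphi$ their sum has squared $L^2$ norm at most $C\sum_{F_m}a_k^2$. The far parts have total $L^2$ norm at most $C\sum c_k\xi_k^{-1/2}<\infty$.

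(c) Expand $\Lambda_m^l$ in exponentials. Call an index *balanced* in a monomial if it occurs equally often with each sign.

The monomials in which all indices are balanced add up to $\mathbb E(\sqrt2\sum_{F_m}a_k\cos\Theta_k)^l$, where the $\Theta_k$ are independent uniform phases. These sums are uniformly subgaussian, so by Lindeberg's theorem this moment tends to $\mathbb EZ^l$.

In any other monomial, let $k$ be the largest unbalanced index. For large $m$, the frequency of the monomial has modulus at least $\xi_k-l\xi_{k-1}\ge\xi_k/2$. Indices above $k$ occur in pairs, and $\sum_{F_m}a_i^2\le2$. So the coefficients of all monomials with a given $k$ add up to at most $C_lk^l$. Their total contribution to the integral over any interval is at most $C_l\sum_{k\ge m}k^l/\xi_k$, which tends to $0$. ∎

### 5.5. Proof of Lemma 5

By symmetrization, it suffices to bound $\mathbb E\max_a|\sum_\ell\epsilon_\ell x_{\ell,a}|$, with independent random signs $\epsilon_\ell$. Conditionally on the other variables, every $\vartheta>0$ satisfies
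$$\mathbb E_\epsilon\max_a\Big|\sum_\ell\epsilon_\ell x_{\ell,a}\Big|\le\frac1\vartheta\Big(\log(2|\mathcal A|)+\max_a\sum_\ell\log\cosh(\vartheta x_{\ell,a})\Big).\tag{11}$$
Set $\bar B=(n^{-1}\sum B_\ell^4)^{1/4}$, $v_\ell=B_\ell/\bar B$ and $\vartheta=L/(\sqrt n\,\bar B)$. Then $\sum v_\ell^4=n$, $\sum v_\ell^2\le n$ and $v_\ell\le\sqrt n$.

With $U=U_{\ell,a}$, the number $z=\vartheta|x_{\ell,a}|$ is at most $v_\ell(\sqrt{L/n}\,U+U^2/\sqrt n)$. Thus
$$z\le\frac Lnv_\ell^2+2U^2,\qquad z^2\le\frac Ln\big(v_\ell^4+(U+U^2)^4\big).$$
Since $\log\cosh z\le\min(z,z^2)$, the maximum on the right of (11) is at most $2L+Y$, where
$$Y=\max_a\sum_\ell\Psi(U_{\ell,a}),\qquad\Psi(U)=\min\Big(2U^2,\ \frac Ln(U+U^2)^4\Big).$$
The inequality $e^x\le1+xe^x$ gives
$$\mathbb Ee^{\Psi(U)/4}\le1+\frac L{4n}\,\mathbb E\big[(U+U^2)^4e^{U^2/2}\big]\le1+\frac{CL}n .$$
By independence and a union bound, $\mathbb Ee^{Y/4}\le e^{CL}$, so $\|Y\|_{L^2}\le CL$. Take expectations in (11), and use the Cauchy–Schwarz inequality together with $\|\bar B\|_{L^2}\le C$. ∎

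### 5.6. Proof of Lemma 6

Write $\beta=\beta_{\varepsilon,h}$. By (7), $\beta(t)$ is a centered quadratic form with bounded Hilbert–Schmidt norm and operator norm $O(\sqrt{\varepsilon/h})$. So its moments are bounded, by (F3). Since $\beta(t)$ and $\beta(t')$ are independent for $|t-t'|>2h$, the variance of $D_p$ is bounded.

The covariance of $Z_\varepsilon(v)$ and $Z_\varepsilon(v+\varepsilon z)$ equals $\sigma^2(v)\rho(z)+o(1)$ uniformly, and it vanishes for $|z|>1$. For centered jointly Gaussian variables, the covariance of the squares is twice the squared covariance. Therefore
$$\operatorname{Cov}(\beta(t),\beta(t+hx))\to\Sigma^2(t)\Gamma(x).$$
As the operator norms tend to $0$, diagonalization and Lyapunov's theorem show that the pair $(\beta(t),\beta(t+hx))$ is asymptotically Gaussian. Uniform integrability and dominated convergence then give $\operatorname{Var}D_p\to\Sigma_p^2$.

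Cut $[0,1]$ into intervals of length $h$. This writes $D_p$ as $\sqrt h$ times a sum of about $1/h$ finitely dependent centered variables, bounded in every $L^q$. The same is true of $D_p+\int f\,dX$, for any step function $f$ on $[-1,2]$. Moreover $D_p$ is an even functional of $X$, so it is uncorrelated with $\int f\,dX$.

By (F4), $D_p$ converges in law to $\mathcal N(0,\Sigma_p^2)$ and is asymptotically independent of every finite family of increments of $X$. The Girsanov density can be approximated in $L^1$ by bounded continuous functions of such families. Hence the limit law is unchanged by the drift. ∎
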